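# On the optimality and the tuning of the multiproposal preconditioned Crank–Nicolson algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiproposal preconditioned Crank–Nicolson algorithm (mpCN) uses $p$ proposals per step to sample a posterior with Gaussian prior on an infinite-dimensional Hilbert space. We ask how its step size should depend on $p$, what it gains, and whether another rule could do more with as many proposals.

Our first result needs no assumption on the likelihood. Suppose that a reversible sampler selects among $p$ Crank–Nicolson proposals of a common step size. Then mpCN with the same $p$, and a step smaller by a universal factor, achieves at least a universal fraction of that sampler's stationary acceptance rate.

For lower semicontinuous convex potentials we obtain mixing times. Let $a(t)$ be the acceptance rate of ordinary pCN at step $t$, and let $S_p=\max_{t\le1}t\min\{1,p\,a(t)\}$. Every reversible sampler with $p$ Crank–Nicolson proposals of state-independent step sizes has warm-start mixing time at least $1/(12S_p)$. A suitably tuned mpCN attains this bound up to a universal constant and the cube of an explicit Bayes factor. That factor is at most one if the prior amplitude maximizes the evidence, and is bounded in terms of $k$ if the likelihood depends on $k$ linear functionals.

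For smooth convex potentials that are bounded below we also prove a spectral gap bound, explicit in $p$ and the step size. It is sharp for three families of linear Gaussian inverse problems with data in the image of the Cameron–Martin space. At small noise the best speed-up is of order $p^{2/k}$ for $k\ge2$ observations, $e^{\sqrt{8\log p}}$ for singular values $e^{-j}$, and $(\log 2p)^{2\alpha}$ for singular values $j^{-\alpha}$.

**Keywords:** multiproposal Markov chain Monte Carlo, preconditioned Crank–Nicolson, optimal scaling, entropic transport, log-concavity.

## 1 Introduction

Multiproposal samplers use parallel hardware to evaluate a cloud of candidates at each step of a single Markov chain. For posteriors on function space the main examples are mpCN [GHKM24] and the multiple-try method MTpCN [GHKM26]. Both extend the preconditioned Crank–Nicolson (pCN) algorithm [CRSW13].

Carigi, Glatt-Holtz, Mondaini and Senn [CGMS26] proved that, for bounded Lipschitz potentials, both methods mix at rates uniform in the dimension and in the number $p$ of proposals. Such rates do not measure what the extra proposals gain. Those authors ask how the pCN parameter $\rho$ should scale with $p$, how the spectral gap depends on $p$ and $\rho$, and how mpCN compares with other uses of a cloud. We answer the comparison question at the level of acceptance rates for arbitrary posteriors, and we address all three questions at the level of mixing for log-concave ones.

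### 1.1 Background and Motivation

We consider targets

$$\mu(dx)=w(x)\,\mu_0(dx),\qquad w=Z^{-1}e^{-\Phi},\qquad \mu_0=\mathcal N(0,\mathcal C).$$

Dimension-independent convergence of pCN was established in [HSV14] by the weak Harris method. Explicit dependence on the step size was obtained in [ALPW24] through isoperimetry, for smooth convex potentials. Liu and Tong [LT26] extended that approach to random walk and Langevin Metropolis algorithms whose potentials have a non-smooth Lipschitz part.

For multiple-try Metropolis there are scaling limits for product targets [BDM12, GMZ23] and comparisons with the infinite-proposal chain [CPW25]. The closest general result is due to Pozza and Zanella [PZ24]. They show that $p$ proposals improve the spectral gap of a reversible sampler by at most a factor $p$. For Gaussian random walk proposals and well-conditioned log-concave targets on $\mathbb R^d$, they bound the gain by a multiple of $(\log p+\log d)^2$.

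These bounds do not say which gain is attainable on a given target, or by which algorithm. For $p=1$ the Metropolis rule is optimal, but for $p>1$ no selection rule dominates all others [Tje04, PZ24]. The comparison of multiple-try methods with methods of mpCN type is posed as an open question in [GHKM26].

### 1.2 Overview of the main results

We write $\rho=e^{-t}$ and call $t$ the *step* of the proposal $\rho x+\sqrt{1-\rho^2}\,\xi$, where $\xi\sim\mu_0$. A *$p$-scheme* is a $\mu$-reversible chain that either stays put or moves to one of $p$ such proposals, whose steps do not depend on the state. The proposals may be dependent and the selection rule is arbitrary.

1. **Optimality on every posterior (Theorem 3.1).** Take any $p$-scheme whose proposals have a common parameter $\rho$. Then mpCN with $p$ proposals and parameter $\rho^{1/32}$ has at least a universal fraction of its acceptance rate. No convexity, regularity or boundedness of $\Phi$ is needed.

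2. **The tuning law for convex potentials (Theorem 3.2).** With $a(t)$ the stationary acceptance rate of single-proposal pCN, put
$$S_p=\max_{0<t\le1}\ t\,\min\{1,\,p\,a(t)\}.\tag{1.1}$$
Every $p$-scheme has warm-start mixing time at least $1/(12S_p)$. If $t_p$ is a maximizer, mpCN with $\rho=e^{-t_p/128}$ attains this bound up to a universal constant and the cube of a Bayes factor, which Remark 3.3 controls in three settings. When $t\,a(t)$ decreases beyond the point where $a=1/p$, the step $t_p$ is the one at which ordinary pCN accepts one proposal in $p$.

3. **Spectral gaps and speed-ups (Theorem 3.4, Corollary 5.1).** For smooth convex potentials bounded below, the gap of mpCN is controlled by a Fredholm determinant. For three families of linear Gaussian inverse problems this determines the best possible gap up to constants independent of $p$ and the noise level. With finitely many observations the gain is polynomial in $p$.

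### 1.3 Elements of the proofs

The accepted moves of a $p$-scheme form a symmetric coupling whose density is at most $p$ times that of a single proposal. The main step towards Theorem 3.1 is an inequality for the Ornstein–Uhlenbeck flow: the entropic cost of transporting any measure to itself in time $t$ is at least the entropy it dissipates in time $t/16$. This cost is that of the Schrödinger problem [Con19]. The dissipated entropy governs the cloud size that mpCN needs, much as relative entropy governs importance sampling [CD18]. We absorb the fluctuations around this average by shortening the step, so no extra proposals are required.

The mixing bounds use isoperimetry and close coupling, as in [ALPW24]. For non-smooth potentials the acceptance probability need not be bounded below. We therefore apply isoperimetry to a log-concave minorant of $w$, an idea related to the use of local conductance in [KLS97]. A reverse Hölder inequality then relates the required cloud size to $1/a(t)$. We prove it by Borell's method of averaging stochastic controls [Bor00]; a related one-parameter convexity appears in [Che23].

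### 1.4 Organisation of the manuscript

Section 2 fixes notation and recalls the standard tools. Section 3 states the main results and Section 4 proves them. Section 5 treats linear inverse problems, and Section 6 discusses what remains open.

## 2 Preliminaries

Let $\mathcal X$ be an infinite-dimensional separable Hilbert space and let $\mathcal C$ be injective and trace class. The Cameron–Martin norm is $|x|_{\mathcal C}=\|\mathcal C^{-1/2}x\|\in[0,\infty]$. The potential $\Phi:\mathcal X\to(-\infty,\infty]$ is measurable, with $0<Z<\infty$. By a *convex potential* we mean a convex and lower semicontinuous one. The letters $c,C$ denote positive universal constants, except in Section 5.

For $t\in(0,\infty]$ put

$$Q_t(x,\cdot)=\mathcal N\big(e^{-t}x,(1-e^{-2t})\mathcal C\big),\qquad R_t(dx,dy)=\mu_0(dx)Q_t(x,dy).$$

The measure $R_t$ is symmetric, and the operators $Q_t$ form a positive semidefinite semigroup on $L^2(\mu_0)$. The acceptance rate of pCN is

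$$a(t)=\int w(x)\wedge w(y)\,dR_t=\int_0^\infty\langle 1_{w>u},Q_t1_{w>u}\rangle_{\mu_0}\,du .$$

It is positive, continuous and nonincreasing in $t$.

### 2.1 Multiproposal pCN

The mpCN kernel $P_{p,\tau}$, with parameter $\rho=e^{-\tau}$, acts on the state $Y_0=x$ as follows.

1. Draw a centre $z\sim Q_\tau(x,\cdot)$.
2. Draw $Y_1,\dots,Y_p$ independently from $Q_\tau(z,\cdot)$.
3. Move to $Y_j$, $0\le j\le p$, with probability proportional to $w(Y_j)$. Stay at $x$ if all weights vanish.

For a $\mu$-reversible kernel $P$ write

$$\mathcal E_P(\varphi)=\tfrac12\iint(\varphi(x)-\varphi(y))^2\mu(dx)P(x,dy),\qquad \operatorname{Gap}(P)=\inf_\varphi\frac{\mathcal E_P(\varphi)}{\operatorname{Var}_\mu\varphi}.$$

The warm-start mixing time is

$$T(P)=\min\{n:\ \|\nu P^n-\mu\|_{TV}\le\tfrac18\text{ for all probability measures }\nu\le2\mu\}.$$

We write $\mathcal E_{p,\tau}$ for the Dirichlet form of mpCN. The second assertion below has a multiple-try analogue in [CPW25].

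**Lemma 2.1.** *$P_{p,\tau}$ is $\mu$-reversible and positive semidefinite, and $\mathcal E_{p,\tau}(\varphi)/p$ is nonincreasing in $p$.*

*Proof.* Let $\mathbb E_0$ refer to $z\sim\mu_0$ and conditionally independent $Y_0,\dots,Y_p\sim Q_\tau(z,\cdot)$. At stationarity $(z,Y_0,\dots,Y_p)$ has density $w(Y_0)$ with respect to this law. Permute the $p+1$ points uniformly at random. Given the permuted points, the current and next states are independent draws with probabilities proportional to $w$. This gives reversibility and positivity. Moreover,

$$\mathcal E_{p,\tau}(\varphi)=\frac p2\,\mathbb E_0\Big[\frac{w(Y_0)w(Y_1)}{\sum_{j=0}^pw(Y_j)}\big(\varphi(Y_0)-\varphi(Y_1)\big)^2\Big],$$

and the expectation is nonincreasing in $p$. ∎

### 2.2 General multiproposal schemes

**Definition 2.2.** A *$p$-scheme* is a $\mu$-reversible kernel $P$ for which there is a measure $\Lambda$ on $(0,\infty]$, of total mass $p$, such that

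$$P(x,A)\le\int Q_s(x,A)\,\Lambda(ds)\qquad\text{whenever }x\notin A.$$

It has *step $t$* if $\Lambda=p\delta_t$.

This is the framework of [PZ24] for Crank–Nicolson proposals. It includes MTpCN, with any choice of weights, and places no limit on auxiliary likelihood evaluations. The kernel $P_{p,\tau}$ is a $p$-scheme with step $2\tau$.

The flow $1_{x\ne y}\,\mu(dx)P(x,dy)$ is symmetric and its marginals are at most $\mu$. Its density with respect to $\int R_s\,\Lambda(ds)$ is at most $w(x)$, and hence, by symmetry, at most $w(x)\wedge w(y)$. Let $m_s\le a(s)$ be the integral of this density against $R_s$. The *acceptance rate* and the *speed* of $P$ are

$$\operatorname{acc}(P)=\int m_s\,\Lambda(ds)\le1,\qquad V(P)=\int(1-e^{-s})\,m_s\,\Lambda(ds).$$

We show in Section 4.2 that $\operatorname{Gap}(P)\le3V(P)$. If $\Phi$ is bounded below, $2V(P)$ is also the limiting mean square jump distance of the normalized high Karhunen–Loève modes.

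### 2.3 Standard tools

Consider first $\mathbb R^d$ with standard Gaussian $\mu_0$. Write $H(\nu)=\mathrm{KL}(\nu\|\mu_0)$, and let $W$ be the quadratic Wasserstein distance. For measures of finite entropy we use

$$W^2(\nu Q_s,\nu')\le W^2(\nu,\nu')-2s\big(H(\nu Q_s)-H(\nu')\big),\tag{2.1}$$

$$W^2(\nu,Q_s(x,\cdot))\le4s\,\mathrm{KL}(\nu\|Q_s(x,\cdot)).\tag{2.2}$$

The first is the integrated evolution variational inequality [AGS08, Chapter 11]. The second is Talagrand's inequality [BGL14]. If $\nu$ has bounded density proportional to $g$, the Gaussian Poincaré inequality and de Bruijn's identity [BGL14] give

$$\int\operatorname{Var}_{Q_s(x,\cdot)}(\log Q_sg)\,\nu(dx)\le-2s\,\frac d{ds}H(\nu Q_s).\tag{2.3}$$

For Lipschitz $f:\mathbb R^d\to\mathbb R$ and $b,v>0$, the Boué–Dupuis formula ([BD98]; see [Che23, Lemma 1] for the Lipschitz case) reads

$$G_{b,v}f(y):=\frac{b^2}v\log\mathbb E\,e^{(v/b^2)f(y+b\mathsf B_1)}=\sup_u\mathbb E\Big[f\Big(y+b\mathsf B_1+\int_0^1u\,ds\Big)-\int_0^1\frac{|u|^2}{2v}\,ds\Big].\tag{2.4}$$

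Here $\mathsf B$ is a Brownian motion and $u$ ranges over square-integrable progressively measurable controls.

On $\mathcal X$, a convex potential is the increasing limit of maxima $\Phi_n$ of finitely many continuous affine functions. Each $\Phi_n$ is a convex Lipschitz function of finitely many standard Gaussian coordinates. The functions $e^{-\Phi_n}$ are dominated by the exponential of one affine function. We call this the *affine approximation*.

**Lemma 2.3.** *Let $\mu'=e^{-\Phi'}\mu_0$ with $\Phi'$ a convex potential. Let $\delta\le1$, and let $A_1,A_2$ be Borel sets with $|x-y|_{\mathcal C}>\delta$ for all $x\in A_1$, $y\in A_2$. Then*

$$\mu'\big((A_1\cup A_2)^c\big)\ge\tfrac\delta2\min\{\mu'(A_1),\mu'(A_2)\}.$$

*Proof.* Let $\Psi$ be the standard normal distribution function. For $u\le0$ we have $\Psi(u+\delta)/\Psi(u)\ge2\Psi(\delta)\ge1+\delta/2$. The claim for $\mu_0$ therefore follows from Gaussian isoperimetry [Bog98].

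By Caffarelli's theorem [Caf00], a probability measure with log-concave density relative to a finite-dimensional standard Gaussian is a $1$-Lipschitz image of that Gaussian. Hence each normalized affine approximation of $\mu'$ is the image of $\mu_0$ under a contraction for $|\cdot|_{\mathcal C}$, and inherits the inequality. The approximations converge in total variation. ∎

## 3 Main Results

**Theorem 3.1 (Optimality on every posterior).** *Let $\Phi$ be any measurable potential, and let $P$ be a $p$-scheme with step $t\in(0,\infty)$. Then*

$$\operatorname{acc}(P)\le33000\,\operatorname{acc}(P_{p,\tau})\qquad\text{for all }0<\tau\le t/32 .$$

*In particular, $V(P)\le C\,V(P_{p,t/32})$.*

To state the mixing result, let $Z(r)=\int e^{-\Phi(rx)}\mu_0(dx)$ be the evidence under the prior $\mathcal N(0,r^2\mathcal C)$. Define

$$B(t)=\frac{Z(r_t)}{Z(1)},\qquad r_t^2=1-\kappa(1-e^{-t}),\qquad\kappa=\frac{7-\sqrt{31}}{18}<0.08 .$$

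Thus $B(t)$ is the Bayes factor in favour of a slightly narrower prior. Put $B_*(t)=\min\{B(t),1/a(t)\}$.

**Theorem 3.2 (The tuning law).** *Let $p\ge1$ and let $S_p$ be as in (1.1).*

1. *For any potential, every $p$-scheme satisfies $T(P)\ge1/(12S_p)$ and $\operatorname{Gap}(P)\le6S_p$.*
2. *For a convex potential, $0<t\le1$ and $\tau=t/128$,*
$$\frac1{12\,\tau\min\{1,\,p\,a(2\tau)\}}\ \le\ T(P_{p,\tau})\ \le\ \frac C{\tau\min\{1,\,p\,a(t)B_*(t)^{-3}\}} .$$

*Consequently, if the potential is convex, $t_p$ maximizes (1.1), and $b=\max\{1,B_*(t_p)\}$, then*

$$\frac1{12S_p}\ \le\ \inf_{p\text{-schemes }P}T(P)\ \le\ T(P_{p,t_p/128})\ \le\ \frac{Cb^3}{S_p}.$$

No smoothness is required, and hard convex constraints are allowed.

**Remark 3.3.** The Bayes factor is controlled in the following cases.

(a) If the prior amplitude maximizes the evidence, as in empirical Bayes, then $B\le1$. All constants in Theorem 3.2 are then universal.

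(b) If $\Phi$ depends on $k$ continuous linear functionals, then $B(t)^3\le r_t^{-3k}\le e^{kt/7}$. This follows from $\mathcal N(0,r^2I_k)\le r^{-k}\mathcal N(0,I_k)$ for $r\le1$.

(c) Suppose that the likelihood is log-concave and the data are generated from the Bayesian model. Then $Z(r)$ is a probability density in the data, so $\mathbb EB(t)\le1$. With probability at least $1-\delta$ we thus have $B(2^{-i})\le2(i+1)^2/\delta$ for all $i\ge0$. Round $t_p\ge S_p$ down to a power of two. On that event, simultaneously for all $p$,
$$\inf_\tau T(P_{p,\tau})\le C\delta^{-3}S_p^{-1}\log^6(4/S_p).$$

**Theorem 3.4 (Spectral gap).** *Let $\Phi:\mathcal X\to\mathbb R$ be convex, Fréchet differentiable and bounded below. Suppose that*

$$\Phi(x+y)\le\Phi(x)+\langle\nabla\Phi(x),y\rangle+\tfrac12\langle Ly,y\rangle\qquad(x,y\in\mathcal X)$$

*for a bounded self-adjoint operator $L\ge0$. Fix any $x_*$ with $|x_*|_{\mathcal C}<\infty$, and put*

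$$\mathcal L=\mathcal C^{1/2}L\,\mathcal C^{1/2},\qquad\Gamma=\Phi(x_*)-\inf\Phi+|x_*|_{\mathcal C}^2 .$$

*Then, for all $p\ge1$ and $0<\tau\le1$,*

$$\operatorname{Gap}(P_{p,\tau})\ge c\,\tau\min\Big\{1,\ \frac{p\,e^{-C\tau\Gamma}}{\det(I+C\tau\mathcal L)^{1/2}}\Big\}.$$

For $p=1$ and $\Gamma=0$, the bound $\log\det(I+C\tau\mathcal L)\le C\tau\|L\|\operatorname{tr}\mathcal C$ recovers the order obtained for pCN in [ALPW24]. Keeping the determinant is what yields polynomial gains in $p$.

## 4 Proofs of the main results

### 4.1 Optimality on every posterior

**Lemma 4.1.** *In $\mathbb R^d$, let $\pi$ be a symmetric probability measure with bounded density with respect to $R_t$, and let $\nu$ be its marginal. Then*

$$H(\nu)-H(\nu Q_{t/16})\le\mathrm{KL}(\pi\,\|\,\nu\otimes Q_t).$$

*Proof.* Reweight the law of the stationary Ornstein–Uhlenbeck path $(X_s)_{0\le s\le t}$ by $(d\pi/dR_t)(X_0,X_t)$. The new law is invariant under time reversal. Let $\nu_s$ be its marginal at time $s$. Let $H[u,v]$ be its relative entropy with respect to the stationary law, both restricted to $[u,v]$. Then $H[0,t]=H(\nu)+\mathrm{KL}(\pi\|\nu\otimes Q_t)$, and

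$$e(s):=H[0,s]-H(\nu)$$

is nonnegative and nondecreasing.

Under the stationary law, past and future are independent given $X_s$. Relative entropy with respect to a product measure is superadditive, so

$$H[0,v]\ge H[0,s]+H[s,v]-H(\nu_s)\qquad(0\le s\le v\le t).\tag{4.1}$$

For $s\le t/2$, time reversal gives $H[s,t]=H[0,t-s]\ge H(\nu)+e(t/2)$. Taking $v=t$ in (4.1) yields

$$\mathrm{KL}(\pi\|\nu\otimes Q_t)\ge H(\nu)-H(\nu_s)+e(t/2)\qquad(s\le t/2).$$

Put $\nu'=\nu Q_{t/16}$. It suffices to find $s\le t/2$ with

$$H(\nu_s)\le H(\nu')+e(t/2).\tag{4.2}$$

Apply (2.2) conditionally on $X_s$, and then use (4.1):

$$W^2(\nu_{s+\Delta},\nu_sQ_\Delta)\le4\Delta\big(H[s,s+\Delta]-H(\nu_s)\big)\le4\Delta\big(e(s+\Delta)-e(s)\big).\tag{4.3}$$

Let $D(s)=W^2(\nu_s,\nu')/s$. By (4.3), $D(t/16)\le4e(t/16)$. Combine the triangle inequality with $(u+v)^2/(s+\Delta)\le u^2/\Delta+v^2/s$, and apply (4.3) and (2.1). This gives

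$$D(s+\Delta)\le D(s)+4\big(e(s+\Delta)-e(s)\big)-\frac{2\Delta}s\big(H(\nu_sQ_\Delta)-H(\nu')\big).$$

Sum over the left endpoints $s_i$ of a uniform partition of $[t/16,t/2]$ with mesh $\Delta$:

$$\sum_i\frac\Delta{s_i}\big(H(\nu_{s_i}Q_\Delta)-H(\nu')\big)\le2e(t/2).$$

Since $\sum_i\Delta/s_i\ge\log8>2$, some $s_i$ satisfies $H(\nu_{s_i}Q_\Delta)\le H(\nu')+e(t/2)$. Let $\Delta\to0$ along a subsequence on which these points converge to some $s$. Then $\nu_{s_i}Q_\Delta\to\nu_s$ weakly, and lower semicontinuity of $H$ gives (4.2). ∎

We next treat flows inside a single set. For a Borel set $A\subset\mathcal X$, call a symmetric function $f$ *admissible* if

$$0\le f\le p\,1_{A\times A}\qquad\text{and}\qquad g(x):=\int f(x,y)\,Q_t(x,dy)\le1 .$$

**Lemma 4.2.** *Let $0<\tau\le t/32$, $q=Q_\tau1_A$ and $I(A)=\int q\min\{1,pq\}\,d\mu_0$. Every admissible $f$ satisfies $\int f\,dR_t\le330\,I(A)$.*

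*Proof.* **Step 1: reductions.** Choose sets $A_n$ depending on the first $n$ Karhunen–Loève coordinates, with $\mu_0(A\triangle A_n)\to0$. Condition $f$, under $R_t$, on the first $n$ coordinates of both variables, and multiply by $1_{A_n\times A_n}$. The result is admissible for $A_n$, its integral tends to $\int f\,dR_t$, and $I(A_n)\to I(A)$. We may therefore work in $\mathbb R^d$.

Let $v=Q_\tau(\min\{1,pq\})$, so that $\int_Av\,d\mu_0=I(A)$. The set $U=\{x\in A:v(x)\ge1/4\}$ has measure at most $4I(A)$. Setting $f=0$ whenever either variable lies in $U$ removes mass at most $8I(A)$. We keep the notation $f,g$ for what remains, and assume that $m=\int g\,d\mu_0>0$. Since $8+16e^3<330$, it suffices to show that $m\le16e^3I(A)$.

**Step 2: an upper bound in mean.** Let $\pi=fR_t/m$, whose marginal is $\nu=g\mu_0/m$. Let $(X_s)$ be the ordinary Ornstein–Uhlenbeck process started from $\nu$. Since $f\le p$,

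$$\mathrm{KL}(\pi\|\nu\otimes Q_t)\le\mathbb E\log\frac p{g(X_0)}.$$

For $s\in[t/32,t/16]$ set

$$L_s=\log\frac{g(X_0)^2}{p\,Q_sg(X_s)},\qquad\phi(s)=H(\nu Q_s)-H(\nu Q_{t/16})\ge0 .$$

We have $\mathbb E\log\big(g(X_0)/Q_sg(X_s)\big)=H(\nu)-H(\nu Q_s)$. Lemma 4.1 therefore gives

$$\mathbb EL_s\le-\phi(s).\tag{4.4}$$

There is an $s\in[t/32,t/16]$ with $-2s\phi'(s)\le(\phi(s)+3)^2$. Otherwise $1/(\phi+3)$ would increase by at least $\frac12\log2>\frac13$ on this interval, although it takes values in $(0,\frac13]$. Fix such an $s$. By (2.3),

$$\mathbb E\sqrt{\operatorname{Var}(L_s\mid X_0)}\le\phi(s)+3.\tag{4.5}$$

**Step 3: a lower bound in probability.** Write

$$L_s=\log\frac{g(X_0)}{p\,q(X_\tau)\,\Xi},\qquad\Xi=\frac{Q_sg(X_s)}{g(X_0)\,q(X_\tau)} .$$

For the stationary process, the conditional probability of $\{X_0\in A\}$ given $(X_\tau,X_s)$ is $q(X_\tau)$, because $\tau\le s$. Hence $\mathbb E\Xi\le m^{-1}\int Q_sg\,d\mu_0=1$.

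Condition on $X_0=x$. Since $4v(x)<1$, Markov's inequality gives $pq(X_\tau)\le4v(x)$ with probability at least $3/4$. It also gives $\Xi\le4\mathbb E[\Xi\mid X_0=x]$ with probability at least $3/4$. So, with conditional probability at least $1/2$,

$$L_s\ge\log\frac{g(x)}{16\,v(x)\,\mathbb E[\Xi\mid X_0=x]} .$$

A mean and a median differ by at most one standard deviation. Average over $x$, and use (4.5), Jensen's inequality and $\mathbb E[v(X_0)/g(X_0)]\le I(A)/m$. We obtain

$$\mathbb EL_s\ge\log\frac m{16\,I(A)}-\phi(s)-3 .$$

Comparing with (4.4), the terms $\phi(s)$ cancel, and $m\le16e^3I(A)$. ∎

**Proof of Theorem 3.1.** For $i\in\mathbb Z$ let $A_i=\{2^i\le w<2^{i+1}\}$ and $q_i=Q_\tau1_{A_i}$. Given the centre $z$, some mpCN proposal falls in $A_i$ with probability at least $(1-e^{-1})\min\{1,pq_i(z)\}$. If this happens and the current state lies in $A_i$, the chain moves with probability at least $1/3$. Therefore

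$$\operatorname{acc}(P_{p,\tau})\ge\frac15\sum_i2^iI(A_i).\tag{4.6}$$

The admissible functions for $A_i$ form a weakly compact subset of $L^2(R_t)$. Choose one, $f_i$, of maximal mass $M_i$, and let $g_i$ be its marginal. Put $U_i=\{g_i>1/2\}$ and $A_i'=A_i\setminus U_i$. Adding $(p-f_i)/(2p)$ to $f_i$ on $A_i'\times A_i'$ preserves admissibility. By maximality, $f_i=p$ almost everywhere on that set. Thus

$$\mu_0(U_i)\le2M_i,\qquad p\,R_t(A_i'\times A_i')\le M_i .$$

Since $Q_t$ is positive semidefinite, $p\,R_t(A_i'\times A_j')\le\sqrt{M_iM_j}$.

The flow of $P$ has marginals at most $\mu$, and density at most $p\,(w(x)\wedge w(y))$ with respect to $R_t$. Separate the moves with an endpoint in $\bigcup_iU_i$ from the rest:

$$\operatorname{acc}(P)\le2\sum_i2^{i+1}\mu_0(U_i)+2\sum_{i,j}2^{-|i-j|/2}\sqrt{2^iM_i}\sqrt{2^jM_j}\le20\sum_i2^iM_i .$$

Here we used $\sum_{n\in\mathbb Z}2^{-|n|/2}<6$. Lemma 4.2 and (4.6) give the constant $20\cdot330\cdot5=33000$. The claim about $V$ follows from $1-e^{-t}\le16(1-e^{-t/16})$. ∎

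### 4.2 Lower bounds on mixing times

**Lemma 4.3.** *Every $p$-scheme satisfies $\operatorname{Gap}(P)\le3V(P)$, $T(P)\ge1/(6V(P))$ and $V(P)\le2S_p$.*

*Proof.* Let $\chi_j$ be the Karhunen–Loève coordinates, normalized to be standard Gaussian under $\mu_0$, and let $\varphi_j=\sin\chi_j$. A bounded i.i.d. sequence, tested against a fixed integrable function, converges to its mean. Hence

$$\mu(\varphi_j)\to0,\qquad\operatorname{Var}_\mu\varphi_j\to\frac{1-e^{-2}}2>0.43 .$$

Under $R_s$, the variables $\frac12(\varphi_j(x)-\varphi_j(y))^2$ are bounded and i.i.d., with mean at most $1-e^{-s}$. Dominated convergence in $s$ gives $\limsup_j\mathcal E_P(\varphi_j)\le V(P)$, which proves the first claim. If $w$ is bounded, the same argument in $L^2$ gives $\mathcal E_P(\chi_j)\to V(P)$, as asserted in Section 2.2.

Suppose that $n=T(P)<\infty$, and let $\psi_j=(\varphi_j-\mu(\varphi_j))/(1+|\mu(\varphi_j)|)$. The initial law $(1+\psi_j)\mu\le2\mu$ shows that $\langle\psi_j,P^n\psi_j\rangle_\mu\le1/4$. Since $1-u^n\le n(1-u)$ on $[-1,1]$,

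$$\operatorname{Var}_\mu\psi_j-\tfrac14\le n\,\mathcal E_P(\psi_j).$$

Letting $j\to\infty$ gives $nV(P)\ge1/6$.

Finally, (1.1) and the monotonicity of $a$ give $1-e^{-s}\le S_p\big(1+1/(p\,a(s))\big)$ for every $s$. Integrate against $m_s\Lambda(ds)$ and use $m_s\le a(s)$. ∎

This proves part 1 of Theorem 3.2. It also proves the lower bound in part 2, because $V(P_{p,\tau})\le2\tau\min\{1,p\,a(2\tau)\}$.

### 4.3 Upper bounds for convex potentials

Write $\mathbb P_x$ for the law of the mpCN cloud generated from $x$.

**Proposition 4.4.** *Let $0<\tau\le1$. Suppose that $w'\le w$, that $-\log w'$ is a convex potential, and that $\int w'\,d\mu_0\ge1-\eta$. Suppose also that, for some integer $p_0$,*

$$\mathbb P_x\Big(\sum_{j=1}^{p_0}w(Y_j)\ge w'(x)\Big)\ge\frac78\qquad\text{for all }x.\tag{4.7}$$

*Then, for every $p\ge1$ and every bounded $\varphi$ with $\operatorname{Var}_\mu\varphi\ge2\eta\,(\operatorname{osc}\varphi)^2$,*

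$$\mathcal E_{p,\tau}(\varphi)\ge c\,\tau\min\{1,p/p_0\}\operatorname{Var}_\mu\varphi .$$

*Proof.* By Lemma 2.1 it suffices to treat $p\ge p_0$. Let $\mu'=w'\mu_0$ and $\Sigma=\sum_{j=1}^pw(Y_j)$. Let $\Pi(x,\cdot)$ be the law of a point chosen among $Y_1,\dots,Y_p$ with probabilities proportional to $w$, taking $Y_1$ if $\Sigma=0$. This law depends on $x$ only through the law of the centre. With $\delta=\sqrt\tau/2$, it follows that $|x-x'|_{\mathcal C}\le\delta$ implies

$$\|\Pi(x,\cdot)-\Pi(x',\cdot)\|_{TV}\le\|Q_\tau(x,\cdot)-Q_\tau(x',\cdot)\|_{TV}\le\frac\delta{\sqrt{2\pi(e^{2\tau}-1)}}\le\frac14 .$$

The chain accepts the chosen point with probability $\Sigma/(\Sigma+w(x))$. On the event $\Sigma\ge w'(x)$ we have $w(x)\Sigma/(\Sigma+w(x))\ge w'(x)/2$. So, for every Borel set $U$,

$$w(x)P_{p,\tau}(x,U)\ge\tfrac12w'(x)\big(\Pi(x,U)-\tfrac18\big).\tag{4.8}$$

For a Borel set $A$ let $F(A)=\int_AP_{p,\tau}(x,A^c)\,\mu(dx)=F(A^c)$, and put

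$$A_1=\{x\in A:\Pi(x,A^c)<\tfrac38\},\qquad A_2=\{x\notin A:\Pi(x,A)<\tfrac38\}.$$

Points of $A_1$ and $A_2$ are more than $\delta$ apart. By (4.8), both $\mu'(A\setminus A_1)$ and $\mu'(A^c\setminus A_2)$ are at most $8F(A)$. Lemma 2.3 gives

$$16F(A)\ge\tfrac\delta2\big(\min\{\mu'(A),\mu'(A^c)\}-8F(A)\big).$$

Hence $F(A)\ge\frac\delta{36}\min\{\mu'(A),\mu'(A^c)\}$.

We conclude by Cheeger's argument [LS88]. Subtract a $\mu'$-median from $\varphi$, so that $|\varphi|\le\operatorname{osc}\varphi$. Apply the bound on $F$ to the level sets of $\varphi_+^2$ and $\varphi_-^2$, and use Cauchy–Schwarz:

$$\frac\delta{36}\int\varphi^2d\mu'\le\frac12\iint|\varphi(x)-\varphi(y)|\big(|\varphi(x)|+|\varphi(y)|\big)\mu(dx)P_{p,\tau}(x,dy)\le\sqrt{2\mathcal E_{p,\tau}(\varphi)\,\mu(\varphi^2)} .$$

By hypothesis, $\int\varphi^2d\mu'\ge\mu(\varphi^2)-\eta(\operatorname{osc}\varphi)^2\ge\mu(\varphi^2)/2$. The claim follows, since $\mu(\varphi^2)\ge\operatorname{Var}_\mu\varphi$. ∎

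The number of proposals needed for (4.7) is controlled by

$$N_\tau=\Big(\int(Q_\tau w^2)^{1/2}d\mu_0\Big)^2 .$$

By Jensen's inequality, $N_\tau\ge1$ and $N_\tau$ is nondecreasing in $\tau$.

**Lemma 4.5.** *Let $\Phi$ be a convex potential, $\eta\in(0,1)$ and $p_0=\lceil768N_\tau/\eta^2\rceil$. Then there is a function $w'$ satisfying the hypotheses of Proposition 4.4.*

*Proof.* For a closed convex set $E\subset\mathcal X\times\mathbb R$ and $\theta\in(0,1)$, let

$$E^\theta=\big\{(z,u):Q_\tau\big(z,\{y:(y,u)\in E\}\big)\ge\theta\big\}.$$

This set is convex because Gaussian measures are log-concave, and closed by Fatou's lemma. Take $E=\{(y,u):u\le\log w(y)\}$. The set $E\cap(E^{3/p_0})^{15/16}$ is closed, convex and stable under decreasing $u$. It is therefore the hypograph of an upper semicontinuous concave function $\log w'\le\log w$.

Suppose that $w'(x)>0$. With probability at least $15/16$, the centre $z$ satisfies $Q_\tau(z,\{w\ge w'(x)\})\ge3/p_0$. Given such a centre, some proposal has weight at least $w'(x)$ with probability at least $1-e^{-3}$. This proves (4.7).

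To bound the mass of $w'$, let $D_z=\{x:Q_\tau(z,\{w\ge w(x)\})<3/p_0\}$. This is an upper tail of $w$ under $Q_\tau(z,\cdot)$, so $Q_\tau(z,D_z)\le3/p_0$. For $x\sim\mu$ and $z\sim Q_\tau(x,\cdot)$, the symmetry of $R_\tau$ and Cauchy–Schwarz give

$$\mathbb P(x\in D_z)=\int Q_\tau(w1_{D_z})(z)\,\mu_0(dz)\le\sqrt{3N_\tau/p_0}\le\eta/16 .$$

If $w'(x)<w(x)$, then $\mathbb P(x\in D_z\mid x)>1/16$. Hence $\mu(w'<w)\le\eta$. ∎

**Proposition 4.6.** *For a convex potential and $0<t\le1$, we have $N_{t/128}\le B_*(t)^3/a(t)$.*

*Proof.* Define

$$M(h,\theta)=\int\Big(\int w\big(\sqrt{1-h}\,z+\sqrt h\,\xi\big)^\theta\mu_0(d\xi)\Big)^{1/\theta}\mu_0(dz),$$

and take $h=1-e^{-t}$. Then

$$M(h,\tfrac12)=\|Q_{t/2}\sqrt w\|_{L^2(\mu_0)}^2=\int\sqrt{w(x)w(y)}\,dR_t\ge a(t).$$

Since $1-e^{-t/64}\le h/32$, we also have $N_{t/128}\le M(h/32,2)^2\le M(h,2)^2$. It therefore suffices to prove

$$M(h/32,2)^2\,M(h,\tfrac12)\le\Big(\int w(r_tx)\,\mu_0(dx)\Big)^3,\qquad M(h,2)\,M(h,\tfrac12)^2\le\Big(\int w\,d\mu_0\Big)^3.\tag{4.9}$$

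Both inequalities are homogeneous in $w$. By affine approximation and dominated convergence, we may assume that $\log w$ is concave and Lipschitz on $\mathbb R^d$.

Fix $\lambda\in(0,1)$. Call a triple $(f_0,f_1,f)$ of Lipschitz functions *concave* if

$$f(\lambda y_0+(1-\lambda)y_1)\ge\lambda f_0(y_0)+(1-\lambda)f_1(y_1)\qquad\text{for all }y_0,y_1 .$$

In that case $(G_{b_0,v_0}f_0,\,G_{b_1,v_1}f_1,\,G_{b,v}f)$ is also concave, provided that

$$b=\lambda b_0+(1-\lambda)b_1,\qquad v\ge\lambda v_0+(1-\lambda)v_1.\tag{4.10}$$

Indeed, given controls $u_0,u_1$ in (2.4) for the same Brownian motion, use $u=\lambda u_0+(1-\lambda)u_1$ for $f$. Joint convexity of $|u|^2/v$ gives $|u|^2/v\le\lambda|u_0|^2/v_0+(1-\lambda)|u_1|^2/v_1$.

Start from $f_0=f_1=f=\log w$ and take $\lambda=2/3$. Apply this observation three times with the following parameters, where $\omega=(35+4\sqrt{31})/72$.

| | $(b_0^2,\,v_0)$ | $(b_1^2,\,v_1)$ | $(b^2,\,v)$ |
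|---|---|---|---|
| first | $(h/32,\ h/16)$ | $(h/2,\ h/4)$ | $(h/8,\ h/8)$ |
| second | $(31h/32,\ 31h/32)$ | $(h/2,\ h/4)$ | $(\omega h,\ \omega h)$ |
| third | $(1-h,\ 1-h)$ | $(1-h,\ 1-h)$ | $(1-h,\ 1-h)$ |

Each row satisfies (4.10); for the second, note that $\omega\ge35/48$. Consecutive operators with the same ratio $v/b^2$ compose by adding their variances $b^2$. At the origin, the three resulting functions are therefore

$$\log M(h/32,2),\qquad\log M(h,\tfrac12),\qquad\log\int w(rx)\,\mu_0(dx),$$

where $r^2=h/8+\omega h+1-h=r_t^2$. This proves the first inequality in (4.9).

For the second, take $\lambda=1/3$. Apply the parameters $(h,2h)$, $(h,h/2)$, $(h,h)$, followed by the third row of the table. ∎

**Proof of the upper bound in Theorem 3.2.** Apply Lemma 4.5 and Proposition 4.4 with $\eta=1/128$. Let $\nu\le2\mu$ and $\varphi_n=d(\nu P_{p,\tau}^n)/d\mu=P_{p,\tau}^n\varphi_0$. Then $0\le\varphi_n\le2$ and $\operatorname{Var}_\mu\varphi_0\le1$. As long as $\operatorname{Var}_\mu\varphi_n\ge1/16$, positivity of $P_{p,\tau}$ gives

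$$\operatorname{Var}_\mu\varphi_{n+1}\le\operatorname{Var}_\mu\varphi_n-\mathcal E_{p,\tau}(\varphi_n)\le\big(1-c\tau\min\{1,p/N_\tau\}\big)\operatorname{Var}_\mu\varphi_n .$$

The total variation distance is at most $\frac12(\operatorname{Var}_\mu\varphi_n)^{1/2}$. Hence $T(P_{p,\tau})\le C/(\tau\min\{1,p/N_\tau\})$, and Proposition 4.6 completes the proof. ∎

### 4.4 Spectral gaps for smooth convex potentials

**Proof of Theorem 3.4.** We verify (4.7) with $w'=w$. Put $\rho=e^{-\tau}$ and $\beta^2=1-\rho^2\le2\tau$. Work in an orthonormal eigenbasis of the trace-class operator $\mathcal L$, and let $\zeta_0,\zeta_1,\dots$ be independent standard Gaussian sequences. The proposals can be written as

$$Y_j=y+\beta\,\mathcal C^{1/2}\eta_j,\qquad y=\rho^2x+\beta^2x_*,\qquad\eta_j=m+\zeta_j,\qquad m=\rho\zeta_0-\beta\,\mathcal C^{-1/2}x_* .$$

Convexity gives $\Phi(y)\le\Phi(x)+\beta^2\Gamma$. Let $A=\beta^2\mathcal L$ and $b=\beta\,\mathcal C^{1/2}\nabla\Phi(y)$. The quadratic upper bound on $\Phi$ implies

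$$u_j:=\exp\big(-\beta^2\Gamma-\tfrac12\langle A\eta_j,\eta_j\rangle\big)\,1_{\langle b,\eta_j\rangle\le0}\ \le\ \min\{1,\,w(Y_j)/w(x)\}.$$

Given $\zeta_0$, the $u_j$ are i.i.d. Put $A'=A(I+A)^{-1}$. Completing the square gives

$$\mathbb E[u_1\mid\zeta_0]\ge e^{-\beta^2\Gamma}\det(I+A)^{-1/2}\,e^{-\langle A'm,m\rangle/2}\,\Psi(-\langle\theta,m\rangle).$$

Here $\theta=(I+A)^{-1}b\,/\langle b,(I+A)^{-1}b\rangle^{1/2}$, with $\theta=0$ if $b=0$. In either case $\|\theta\|\le1$.

With probability at least $0.92$ we have both $\langle\theta,\zeta_0\rangle\le2$ and $\langle A'\zeta_0,\zeta_0\rangle\le20\operatorname{tr}A'$. On this event,

$$\langle\theta,m\rangle\le2+\beta\sqrt\Gamma,\qquad\tfrac12\langle A'm,m\rangle\le20\operatorname{tr}A'+\beta^2\Gamma .$$

Concavity of the logarithm gives $(1+s)e^{40s/(1+s)}\le1+e^{40}s$ for $s\ge0$. Apply this to the eigenvalues of $A$, and use $\Psi(-s)\ge ce^{-s^2}$. On the same event,

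$$\mathbb E[u_1\mid\zeta_0]\ge\varepsilon:=c\,e^{-C\tau\Gamma}\det(I+C\tau\mathcal L)^{-1/2}.$$

Take $p_0=\lceil32/\varepsilon\rceil$. Then $\sum_{j\le p_0}u_j$ has conditional mean at least $32$, and conditional variance at most its mean. By Chebyshev's inequality it is less than $1$ with conditional probability at most $32/31^2<0.04$. So (4.7) holds with $w'=w$, and Proposition 4.4 with $\eta=0$ proves the theorem. ∎

## 5 Case study: linear inverse problems

Let $G$ be a bounded linear map from $\mathcal X$ to a Hilbert space, let $|x_*|_{\mathcal C}<\infty$, and take

$$\Phi(x)=\frac{\|Gx-Gx_*\|^2}{2\sigma^2},\qquad0<\sigma\le1 .$$

If $G$ has finite rank, every data vector gives a potential of this form up to an additive constant. Let $s_1\ge s_2\ge\dots$ be the singular values of $G\,\mathcal C^{1/2}$. In this section constants may depend on $G$, $\mathcal C$ and $x_*$, but not on $p$ or $\sigma$.

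**Corollary 5.1.** *In each case below,*

$$\sup_{p\text{-schemes }P}\operatorname{Gap}(P)\ \asymp\ \sup_{p\text{-schemes }P}\frac1{T(P)}\ \asymp\ \sup_\tau\operatorname{Gap}(P_{p,\tau})\ \asymp\ \min\{1,\gamma\}.$$

| Forward map | $\gamma$ |
|---|---|
| rank $1$ | $\sigma p$ |
| rank $k\ge2$ | $\sigma^2p^{2/k}$ |
| $s_j\asymp e^{-j}$ | $\sigma^2e^{\sqrt{8\log p}}$ |
| $s_j\asymp j^{-\alpha}$, $\alpha>1/2$ | $\sigma^2(\log2p)^{2\alpha}$ |

*The rate is attained by mpCN at a parameter satisfying $1-\rho^2\asymp\min\{1,\gamma\}$, except in rank $1$, where $1-\rho^2\asymp1$.*

*Proof.* In the singular basis the posterior is a product measure. Its factors have densities proportional to $e^{-\lambda_jy^2/2+d_jy}$ relative to $\mathcal N(0,1)$, where $\lambda_j=s_j^2/\sigma^2$. Let $v=(1+e^{-t})/2$. A Gaussian integral shows that the $j$th factor of $\int\sqrt{w(x)w(y)}\,dR_t$ is

$$\Big(1+\frac{(1-e^{-2t})\lambda_j^2}{4(1+\lambda_j)}\Big)^{-1/2}\exp\Big(\frac{d_j^2}2\Big[\frac v{1+\lambda_jv}-\frac1{1+\lambda_j}\Big]\Big).$$

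This is at most $1$. It is at most $(1+t\lambda_j/10)^{-1/2}$ when $t\le1\le\lambda_j$. Put $\ell(u)=\frac12\sum_j\log_+(us_j^2)$. Then

$$a(\sigma^2u)\le e^{-\ell(u/10)}\qquad(0<u\le\sigma^{-2}).\tag{5.1}$$

Comparing sums with integrals gives, in the finite-rank, exponential and polynomial cases respectively,

$$\ell(u)=\tfrac k2\log_+u+O(1),\qquad\tfrac18\log_+^2(cu)\le\ell(u)\le\tfrac18\log_+^2(Cu),\qquad cu^{1/(2\alpha)}-C\le\ell(u)\le Cu^{1/(2\alpha)} .$$

In all three cases the same comparison gives

$$\tfrac12\sum_j\log(1+us_j^2)\le\ell(Cu)+C.\tag{5.2}$$

Let $\hat S=\sup_{0<u\le\sigma^{-2}}\sigma^2u\min\{1,pe^{-\ell(u)}\}$. By (5.1), $S_p\le10\hat S$. Theorem 3.2 then bounds $\operatorname{Gap}(P)$ and $1/T(P)$ by $C\hat S$ for every $p$-scheme.

Conversely, apply Theorem 3.4 with $L=G^*G/\sigma^2$ and $\Gamma=|x_*|_{\mathcal C}^2$. By (5.2),

$$\operatorname{Gap}(P_{p,\,c\sigma^2u})\ge c'\sigma^2u\min\{1,pe^{-\ell(u)}\}\qquad(0<u\le\sigma^{-2}).$$

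Positivity also gives $T(P_{p,\tau})\le C/\operatorname{Gap}(P_{p,\tau})$. All three suprema are therefore comparable to $\hat S$.

By the estimates on $\ell$, the supremum defining $\hat S$ is attained up to a constant at $u=\sigma^{-2}$ in rank $1$. In the other cases it is attained up to a constant at a small multiple of $\sigma^{-2}\min\{1,\gamma\}$. This gives the table and the stated tuning. ∎

These rates are consistent with the polylogarithmic bound of [PZ24], which concerns well-conditioned targets. Here the posterior becomes ill-conditioned relative to the prior as $\sigma\to0$.

## 6 Summary and Outlook

On every posterior, mpCN matches the acceptance rate of any reversible scheme with equally many Crank–Nicolson proposals of a common step, up to universal constants in the rate and in the step. For convex potentials with a bounded Bayes factor, it also has the best warm-start mixing time up to a constant. Its tuning and its gain are then determined by the acceptance curve of ordinary pCN.

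Several questions remain open.

- Theorem 3.1 compares acceptance rates and speeds. For multimodal posteriors these do not determine the mixing time.
- We do not know whether mpCN has optimal mixing time, up to a universal constant, for every convex potential when the Bayes factor is large.
- The mixing times here are from warm starts. The faster warm-up from the prior observed in [CGMS26] needs a separate analysis.
- The numerical constants have not been optimized, so the results fix the scale of $1-\rho$ but not its best prefactor.
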